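# Learning Halfspaces from Arbitrarily Contaminated Pairwise Similarity and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In nSU classification, a binary classifier is learned from unlabeled (U) points and noisy similar (nS) pairs, some of which wrongly join the two classes. The existing guarantee requires each wrong pair to be a random dissimilar pair, although an untruthful respondent chooses whom to name. We remove this requirement for linearly separable classes. A constant fraction of the pairs may follow an arbitrary distribution, the marginal distribution in $d$ dimensions is arbitrary, and no margin is assumed. Our algorithm knows neither the noise rate nor the class-prior. In quasi-polynomial time, it brings the error on each class arbitrarily close to the noise level $\eta<1/2$, or below it. No algorithm can guarantee less than $\eta$, even with unlimited data and time. If every respondent falsely agrees with less than half of the opposite class, chosen in any way, the error tends to zero, and the threshold of one half is sharp. The algorithm deletes frequently reported pairs from a graph until the graph is nearly bipartite. Under Massart or Tsybakov conditions on the noise, a second algorithm reaches any desired accuracy in polynomial time.

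**Keywords:** similarity learning, Huber contamination, instance-dependent noise, halfspaces

## 1. Introduction

Weakly supervised learning asks how much of the information in class labels can be recovered from cheaper or less intrusive supervision. Pairwise similarity is one such source. A survey respondent who would not state an opinion on a sensitive issue may still name someone who holds the same one. Bao et al. (2018) showed how to estimate the classification risk from similar pairs and unlabeled data. Wu et al. (2022) observed that some answers will be untrue and introduced nSU classification to handle them.

Wu et al. (2022) describe the noise by the contamination model of Huber (1964), but they fix the contaminating distribution: a wrong pair is a random dissimilar pair. This is what allows the risk to be rewritten with two scalar parameters. They acknowledge that the model leaves out instance-dependent noise and dependence between the members of a pair. Both are to be expected in a survey, where people who misreport will name particular partners for particular reasons. Huber's original model, in which the contaminating distribution is arbitrary, accommodates both.

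The main obstacle in that model is computational. One can search all halfspaces for the one that best explains the pairs, but this takes time exponential in the dimension. Even when class labels are observed, fast algorithms that withstand a constant rate of arbitrary contamination usually need a well-behaved marginal distribution or a large margin. Pairs add a further difficulty, because a classifier and its negation explain them equally well.

We solve the problem for arbitrary contamination and arbitrary marginals in quasi-polynomial time. Our method keeps a graph on the instance space whose edges are the pairs that may still be dissimilar. It repeatedly deletes a set of edges that is reported unusually often, and it outputs a two-coloring as soon as one exists approximately. The central result is that, while the graph is far from bipartite, some set of edges is safe to delete and can be found by an eigenvector computation.

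Our contributions are the following.

- We give an algorithm with running time $(1/\epsilon)^{O(\log^6 d)}$ that attains the optimal worst-class error under arbitrary contamination (Theorems 2 and 3). To our knowledge, no subexponential algorithm was known for this problem.
- The same algorithm learns to any accuracy when each respondent lies about an arbitrary subset of less than half of the opposite class. At one half, the classifier is not identifiable.
- For instance-dependent noise of Massart or Tsybakov type, we learn to any accuracy in polynomial time (Theorem 4). With class labels in place of pairs, this is impossible for statistical query algorithms (Nasser and Tiegel, 2022).

Section 2 sets up the problem and reviews earlier work. Section 3 develops the algorithm, and Section 4 bounds its error. Section 5 treats the polynomial-time case, and Section 6 concludes. The longer proofs are in the appendices.

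## 2. Problem Setup and Related Work

This section defines the data model and compares it with earlier ones.

### 2.1 Preliminaries

Let $d\ge2$, and let $\mathcal X\subset\mathbb Z^d\setminus\{0\}$ consist of vectors of bit length at most $b$. Rational inputs can be rescaled to this form. The parameter $b$ affects running times but not sample sizes. Let $P$ be an arbitrary distribution on $\mathcal X$, and write $P^2=P\otimes P$.

**Assumption 1** *Linear separability. The class of $x$ is $f^*(x)=\operatorname{sign}(w^\top x)$, where $w$ is unknown and $w^\top x\ne0$ on $\mathcal X$. Both class-priors $\pi_\pm=P(f^*=\pm1)$ are positive.*

The coordinates of $x$ may be arbitrary basis functions, including a constant, so this covers linear-in-parameter models. Balanced classes are allowed.

A classifier is a function $f:\mathcal X\to\{\pm1\}$. Its class-conditional errors are
$$e_\pm(f)=P(f\ne f^*\mid f^*=\pm1).$$
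Pairs do not reveal the names of the classes, so all guarantees hold after replacing $f$ by $-f$ if necessary.

Let $S_f=\{(x,x'):f(x)=f(x')\}$. The similar pairs are $S=S_{f^*}$, and the dissimilar pairs are $D=\mathcal X^2\setminus S$. Put $\pi_{\rm s}=P^2(S)\ge1/2$, $\pi_{\rm d}=P^2(D)$, and $P_{\rm s}=P^2(\cdot\mid S)$.

### 2.2 Contaminated Pairwise Similarity and Unlabeled Data

The learner receives independent points from $P$ and independent pairs from a distribution $\tilde P_{\rm s}$.

**Assumption 2** *Arbitrary contamination. For an unknown $\rho$ with $1-\rho\ge\pi_{\rm s}$ and an arbitrary unknown distribution $Q$ on $\mathcal X^2$,*
$$\tilde P_{\rm s}=(1-\rho)P_{\rm s}+\rho Q .$$

The distribution $Q$ may depend on $P$, on $w$, and on the algorithm. It need not be supported on $D$ or on the support of $P^2$. By swapping the members of each pair at random, we may take $\tilde P_{\rm s}$ to be symmetric. Define
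$$c=\frac{1-\rho}{\pi_{\rm s}}\in[1,2],\qquad \eta=\frac{\rho}{c\,\pi_{\rm d}}\in[0,1].$$
We call $\eta$ the *noise level*. For balanced classes, $\eta=\rho/(1-\rho)$.

An important special case is the *reporting model*. A random pair is reported as similar with probability $a(x,x')$, where $a$ is symmetric, equals $1$ on $S$, and takes arbitrary values in $[0,1]$ on $D$. Then $\tilde P_{\rm s}=c\,aP^2$, and $\eta$ is the average probability that a dissimilar pair is reported. The model of Wu et al. (2022) has $a\equiv\eta$ on $D$, and their condition $1-\rho>\pi_{\rm s}$ says that $\eta<1$.

### 2.3 Related Work

Three lines of work are close to ours.

First, methods based on risk rewriting treat clean pairs (Bao et al., 2018) or noise described by a few scalars (Dan et al., 2021; Wu et al., 2022). Bao et al. (2022) handle balanced classes through a nonconvex pairwise risk. These results allow overlapping classes, which ours do not. They do not cover unknown instance-dependent contamination.

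Second, halfspaces can be learned from clean same-class pairs by co-training. Balcan and Blum (2010) assume conditional independence. Blum and Mansour (2017) allow weak dependence, given a margin and centered data. Saket (2021) relaxes $ww^\top$ to a positive semidefinite matrix for pairs with known label proportions, and we use this relaxation in Section 5.

Third, there is a large literature on noisy class labels. Awasthi et al. (2017) tolerate malicious noise under log-concave marginals. For arbitrary marginals, the generic method of Kearns and Li (1993) tolerates only a rate that vanishes with $d$. Diakonikolas et al. (2019) reach error $\eta+\epsilon$ when every individual flip probability is at most $\eta$. Learning under adversarial label flips is hard under average-case complexity assumptions (Daniely, 2016). Our adversary differs from that one: it can add any pairs, but it cannot remove true pairs or alter the unlabeled data.

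We use several established tools. These are the Forster transform (Forster, 2002; Diakonikolas et al., 2021), Newman-type polynomials (Newman, 1964; Beigel et al., 1995), dependent random choice (Fox and Sudakov, 2011), and the bipartiteness test of Goldreich et al. (1998). Our deletion score regularizes the ratio used in mixture proportion estimation (Blanchard et al., 2010), and the use of eigenvectors to delete data follows robust filtering (Diakonikolas et al., 2016). The new ingredients are the reduction to edge deletion and Theorem 1.

## 3. Learning from Contaminated nSU Data

We first reduce learning to a problem about graphs. We then prove that progress is always possible and turn this into an algorithm.

### 3.1 Error Expression with a Graph of Pairs

A *graph* is a symmetric set $H\subseteq\mathcal X^2$. For any set $T$ of pairs, define its *deficit*
$$\Delta(T)=P^2(T)-\tilde P_{\rm s}(T)/c .$$
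Assumption 2 gives $\tilde P_{\rm s}(T)\ge cP^2(T\cap S)$ and $1/c=\pi_{\rm s}+\eta\pi_{\rm d}$. Hence
$$\Delta(T)\le P^2(T\cap D),\qquad \Delta(\mathcal X^2)=(1-\eta)\pi_{\rm d}. \tag{1}$$

**Definition 1** *A graph $H$ and a classifier $f$ form an $\epsilon$-solution if*
$$\Delta(\mathcal X^2\setminus H)\le\epsilon/2\qquad\text{and}\qquad P^2(H\cap S_f)\le\epsilon/2 .$$

**Lemma 1** *Every $\epsilon$-solution satisfies $P^2(D\cap S_f)\le\eta\pi_{\rm d}+\epsilon$. In the reporting model, it also satisfies $\Delta(S_f)\le\epsilon$.*

**Proof** By Eq. (1), $P^2(H\cap D)\ge\Delta(H)\ge(1-\eta)\pi_{\rm d}-\epsilon/2$. At most $\epsilon/2$ of this mass lies in $S_f$, which gives the first claim. In the reporting model, $\Delta=(1-a)P^2$ is a nonnegative measure bounded by $P^2$. Thus $\Delta(S_f)\le\Delta(\mathcal X^2\setminus H)+P^2(H\cap S_f)\le\epsilon$. ∎

We will start from the complete graph and delete sets whose deficit is small or negative. Given $\epsilon,\delta\in(0,1/2)$, put
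$$t_0=\lceil80/\epsilon\rceil,\qquad m_0=\lceil8(t_0+3)/\epsilon\rceil.$$
Let $\mu=\Theta(\epsilon^4)$ be the largest power of two not exceeding $1/(20(t_0+2m_0)^2)$. The remaining parameters are
$$\begin{gathered}L=\lceil\log_2(6\sqrt d)\rceil,\qquad \ell=56L^2,\qquad \lambda=\mu^{13\ell},\\ h=7\log_2(1/\lambda),\qquad k=(L+1)h,\qquad \sigma=\lambda^{17\ell},\qquad \delta_0=\delta\sigma/12 .\end{gathered}$$

### 3.2 Reweighting a Set toward One Class

The first step creates a margin on part of any given set, using only unlabeled data. For $B\subseteq\mathcal X$ with $P(B)>0$, call a map $z_B:\mathcal X\to\mathbb R^d$ *good* if there is a subspace $V$ such that:

1. $z_B$ vanishes outside $B$ and takes values in the unit ball of $V$;
2. some unit vector $v\in V$ satisfies $f^*(x)\,v^\top z_B(x)\ge0$ for all $x$;
3. $\mathbb E[z_Bz_B^\top\mid B]\succeq I_V/(4d)$.

**Lemma 2** *With probability at least $1-\delta'$, a good map can be computed in polynomial time from $\operatorname{poly}(d,\log(1/\delta'))$ independent points of $P(\cdot\mid B)$.*

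Call $B$ *heavy* if $P(B)\ge\lambda^{6\ell}$. A polynomial in a good map can move almost all the mass of a heavy set onto one class.

**Lemma 3** *Let $B$ be heavy and $z_B$ good. There are a sign $s_B$ and a function $p_B$, equal to $1_B$ times a polynomial of degree at most $k$ in $z_B$, with the following properties.*

1. *The absolute values of the coefficients sum to at most $\lambda^{-\ell/2}$, and $\int p_B^2\,dP\ge P(B)$.*
2. *The probability distribution $\alpha_B\propto p_B^2P$ has density at most $\lambda^{-\ell}/P(B)\le\lambda^{-7\ell}$ with respect to $P$.*
3. *$\alpha_B(f^*\ne s_B)\le4\lambda^{21}$.*

Both lemmas are proved in Appendix A. The objects $p_B$, $\alpha_B$, and $s_B$ depend on $w$ and appear only in the analysis.

### 3.3 Finding Edges within One Class

If $s_B=s_{B'}$, almost every pair drawn from $\alpha_B\otimes\alpha_{B'}$ is similar. This is useful only if enough of those pairs are still in $H$. We cannot choose the signs, and each $\alpha_B$ may concentrate on a tiny unknown part of $B$. The current graph could therefore miss $\alpha_B\otimes\alpha_{B'}$ while containing almost all of $B\times B'$. We overcome this by building the sets from the graph itself.

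Write $N(x)=\{x':(x,x')\in H\}$, and let $N(\mathbf x)=\bigcap_iN(x_i)$ for a tuple $\mathbf x$. Draw $1/\lambda$ independent batches of tuples of unlabeled points. Each batch contains
$$\big\lceil\lambda^{-8\ell^2}\ln(1/(\lambda\delta_0))\big\rceil$$
independent tuples of each of the lengths $\ell$, $2\ell$, and $26\ell^2$. Call the resulting sets $N(\mathbf x)$ *basic*. Let $\mathcal B$ consist of the basic sets and their pairwise intersections.

Draw a separate unlabeled sample, and apply Lemma 2 to its points in each $B\in\mathcal B$. Put $z_B=0$ if there are none. A sample of size $\operatorname{poly}(d,\lambda^{-\ell},\log(|\mathcal B|/\delta_0))$ makes the maps of all heavy sets good with probability at least $1-\delta_0$.

Call two heavy sets *linked* if $(\alpha_B\otimes\alpha_{B'})(H)\ge\lambda^{20}/2$. Call $H$ *far from bipartite* if $P^2(H\cap S_f)>4\mu$ for every classifier $f$.

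**Theorem 1** *If $H$ is far from bipartite, then with probability at least $1-2\delta_0$, the family $\mathcal B$ contains linked heavy sets $B,B'$ with good maps and $s_B=s_{B'}$.*

Appendix B contains the proof. It constructs a path of three links whose endpoints have the same sign, so the signs cannot alternate along it. Three links suffice however long the odd cycles of $H$ are. This keeps the exponent of the running time independent of $\epsilon$.

### 3.4 Implementation

Each round of the algorithm uses two procedures, both on fresh data.

**Coloring.** Draw $t_0$ anchor points from $P$ and $m_0$ pairs from $P^2$. Try to two-color the graph that $H$ induces on these $t_0+2m_0$ points. On success, define $f(x)$ to be the opposite of the color of the first anchor adjacent to $x$, or $+1$ if there is none. Estimate $P^2(H\cap S_f)$ to within $\epsilon/8$, and return $f$ if the estimate is at most $3\epsilon/8$. Make $O(\log(1/\delta_0))$ attempts.

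**Lemma 4** *With probability at least $1-\delta_0$, any returned $f$ satisfies $P^2(H\cap S_f)\le\epsilon/2$, and some $f$ is returned unless $H$ is far from bipartite.*

**Deletion.** For $\psi:\mathcal X^2\to[0,1]$, define the score
$$\Lambda(\psi)=\frac{\int\psi\,d\tilde P_{\rm s}}{\int\psi\,dP^2+\sigma}.$$
The score of a set is that of its indicator. It can be estimated without knowing $c$.

Let $m_B(x)$ list all monomials of degree at most $k$ in $z_B(x)$, each multiplied by $1_B(x)$. For $B,B'\in\mathcal B$ and a unit vector $y$, put
$$\Phi(x,x')=\lambda^{\ell/2}\,m_B(x)\otimes m_{B'}(x'),\qquad \psi_y=1_H\,(y^\top\Phi)^2 .$$
Each $m_B$ has at most $(d+1)^k\le\lambda^{-\ell/2}$ entries, so $\|\Phi\|\le1$ and $0\le\psi_y\le1$.

For each $(B,B')$, find $\hat y$ that maximizes the empirical score of $\psi_y$ to within $\lambda$. This is a generalized eigenvalue problem. With $\xi=\lambda\sigma^2/2$, form the level sets
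$$T_i=\Big\{(x,x'):\tfrac12\big(\psi_{\hat y}(x,x')+\psi_{\hat y}(x',x)\big)\ge i\xi\Big\},\qquad i=1,\dots,1/\xi .$$
Among all these sets, over all $(B,B')$, return the one with the highest score on a new sample.

**Lemma 5** *If $H$ is far from bipartite, then with probability at least $1-3\delta_0$, the deletion procedure returns a symmetric $T\subseteq H$ with $\Lambda(T)\ge(1-23\lambda)c$.*

Appendix C proves both lemmas and specifies the sample sizes.

**Algorithm 1** nSU classification under arbitrary contamination.

> **Input:** Pairs from $\tilde P_{\rm s}$, points from $P$, accuracy $\epsilon$, and confidence $\delta$.
>
> **Output:** A classifier $\hat f$.
>
> Set $H=\mathcal X^2$. Repeat at most $3/\sigma$ times:
>
> **Stage 1.** Run the coloring procedure. If it returns a classifier, output it and stop.
>
> **Stage 2.** Run the deletion procedure to obtain $T$, and replace $H$ by $H\setminus T$.

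## 4. Error Bound Analysis

We can now state the main result.

**Theorem 2** *Under Assumptions 1 and 2, Algorithm 1 uses*
$$(1/\epsilon)^{O(\log^6d)}\operatorname{polylog}(1/\delta)$$
*pairs and points, and its running time is polynomial in this number and in $b$. With probability at least $1-\delta$, it finds an $\epsilon$-solution $(H,\hat f)$. In that event, the following hold up to the sign of $\hat f$.*

*(a) If $\eta+\epsilon/\pi_{\rm d}<1/2$, then*
$$\max\{e_+(\hat f),e_-(\hat f)\}\le\eta+\epsilon/\pi_{\rm d}.$$

*(b) In the reporting model, suppose that $\mathbb E_{x'\sim P}[a(x,x')\mid f^*(x')\ne f^*(x)]\le\eta_0<1/2$ for every $x$. Then*
$$e_+(\hat f)+e_-(\hat f)\le\frac{\epsilon}{(1/2-\eta_0)\,\pi_{\rm d}} .$$

See Appendix D for the proof. Part (b) allows $a$ to take only the values $0$ and $1$. Each respondent may then always claim agreement with a chosen part of the opposite class, for instance its nearest members.

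Neither part can be improved, whatever the computing power.

**Theorem 3** *Consider any randomized learner that is given $P$ and $\tilde P_{\rm s}$ exactly and outputs a function $f:\mathcal X\to\{\pm1\}$.*

*(a) For every $\eta\in(0,1/2)$, there is an instance of the reporting model with noise level $\eta$ on which, with probability at least $1/2$, both $f$ and $-f$ have a class-conditional error of at least $\eta$.*

*(b) With $\eta_0=1/2$, there are two instances with the same $P$ and $\tilde P_{\rm s}$ whose targets agree on exactly half of the mass.*

**Proof** For (a), put masses $\frac{1-\eta}{2-\eta},\frac{1-\eta}{2-\eta},\frac{\eta}{2-\eta}$ on three standard basis vectors. Report every pair except the one joining the first two vectors. The labelings $(+,-,+)$ and $(+,-,-)$ are both linear, and both give this $\tilde P_{\rm s}$ with noise level $\eta$. An output matches at most one of them up to sign. Any mistake costs at least an $\eta$ fraction of a class.

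For (b), take four equally likely basis vectors and report every pair except $\{1,2\}$ and $\{3,4\}$. The two targets are $(+,-,+,-)$ and $(+,-,-,+)$. ∎

**Estimating the parameters.** In the reporting model, the parameters can be read off from the classifier. Since $P^2(S_{\hat f})\ge1/2$, Lemma 1 gives
$$(1-2\epsilon)c\le\tilde P_{\rm s}(S_{\hat f})/P^2(S_{\hat f})\le c$$
for every reporting function $a$. This recovers the mixture proportion $\gamma=1/c$ of Wu et al. (2022). If $\hat f$ misclassifies mass $e$, then $P(\hat f=1)$ is within $e$ of $\pi_+$. Also, $1-\tilde P_{\rm s}(S_{\hat f})$ is within $4e$ of $\rho$, because $\tilde P_{\rm s}\le2P^2$.

**Nonlinear targets.** The running time stays quasi-polynomial for any class that is linear in quasi-polynomially many known features. For example, decision trees of size $s$ on Boolean inputs are polynomial threshold functions of degree $O(\log s)$, by the decision-list representation of Blum (1992). They can therefore be learned from contaminated pairs in quasi-polynomial time.

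## 5. Polynomial Time under Massart and Tsybakov Noise

A faster algorithm is available when few dissimilar pairs are reported almost surely.

**Assumption 3** *The reporting model holds. For known $\beta\in(0,1]$ and $\kappa\ge1$, every $T\subseteq\mathcal X^2$ satisfies $\Delta(T)\ge\beta\,P^2(T\cap D)^\kappa$.*

For $\kappa=1$, this is the Massart-type condition $a\le1-\beta$ on $D$. It includes the noise model of Wu et al. (2022) throughout the range $1-\rho>\pi_{\rm s}$. For $\kappa>1$, it is a Tsybakov-type condition that lets $a$ approach $1$.

**Theorem 4** *Fix $\kappa$. Under Assumptions 1 and 3, there is an algorithm that uses $\operatorname{poly}(d,1/\beta,1/\epsilon,\log(1/\delta))$ pairs and points and runs in polynomial time. With probability at least $1-\delta$, its output satisfies $P(\hat f\ne f^*)\le\epsilon$ up to sign.*

The proof, in Appendix E, covers the instance space by nearly pure sets obtained from a convex program.

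## 6. Conclusion

For linearly separable classes, nSU classification does not need a model of how the wrong pairs arise. Optimal worst-class error is attainable in quasi-polynomial time under arbitrary contamination, without assumptions on the marginal distribution and without estimating any parameter first.

The results have several limitations. They require separable classes and clean unlabeled data, and the output is generally not a halfspace. The exponents are large, so the algorithms establish tractability and are not intended for direct use. We do not know whether Theorem 2 can be achieved in polynomial time or extended to more than two classes.

## Appendix A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2** We use Theorem 1.4 of Diakonikolas et al. (2021). Given a sample of nonzero integer vectors, it finds in polynomial time a nonzero subspace $V$ and an invertible $A:V\to V$ with two properties:

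- $V$ contains at least a $\dim(V)/d$ fraction of the sample.
- Over the sample points in $V$, the second-moment matrix of $Ax/\|Ax\|$ is within any prescribed inverse-polynomial spectral distance of $I_V/\dim(V)$.

Define $z(x)=Ax/\|Ax\|$ on $B\cap V$ and $z(x)=0$ elsewhere. We can ensure that the empirical mean of $(y^\top z)^2$ is at least $3/(4d)$ for all unit $y\in V$.

As $V,A,y,t$ vary, the sets $\{x\in V:(y^\top Ax)^2>t\|Ax\|^2\}$ have VC dimension $O(d^2)$. Apply the VC inequality with deviation $1/(4d)$ and integrate over $t\in[0,1]$. This gives $\mathbb E[zz^\top\mid B]\succeq I_V/(2d)$.

To obtain $z_B$, replace the denominator $\|Ax\|$ by a rational number between $\|Ax\|$ and $\sqrt2\|Ax\|$. Properties 1 and 3 follow. The functional $x\mapsto w^\top x$ is nonzero on $V$, since $V$ contains a sample point. On $V$, it is therefore a positive multiple of $v^\top Ax$ for some unit $v\in V$. This gives property 2. ∎

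**Proof of Lemma 3** Let $u=v^\top z_B$. Then $|u|\le1$, $f^*u=|u|$, and $\mathbb E[u^2\mid B]\ge1/(4d)$. Define
$$g(t)=\prod_{i=0}^L(1+2^it).$$
For $0\le t\le2^{-L}$, we have $|g(-t)|\le1$. For $2^{-L}<t\le1$, some $i$ has $2^it\in[1,2]$, and hence $|1-2^it|\le(1+2^it)/3$. Every other factor satisfies $|1-2^jt|\le1+2^jt$. Thus
$$g(-t)^{2h}\le1+9^{-h}g(t)^{2h}\qquad(0\le t\le1).$$

Put $Z=\mathbb E[g(|u|)^{2h}\mid B]$. Since $g(t)\ge2^Lt$ for $t\ge0$, Jensen's inequality gives $Z\ge(2^{2L}/(4d))^h\ge9^h$. It follows that
$$\mathbb E[g(-|u|)^{2h}\mid B]\le2\cdot9^{-h}Z. \tag{2}$$
We also have
$$Z=\sum_{s=\pm1}\mathbb E\big[g(su)^{2h}1_{\{f^*=s\}}\mid B\big].$$
Choose $s_B$ whose term is at least $Z/2$, and set $p_B=1_B\,g(s_Bu)^h$. Then $\mathbb E[p_B^2\mid B]\ge Z/2\ge1$. On $\{f^*\ne s_B\}$, we have $s_Bu=-|u|$. Eq. (2) now gives
$$\alpha_B(f^*\ne s_B)\le4\cdot9^{-h}\le4\lambda^{21}.$$

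Finally, $\|v\|_1\le\sqrt d$, so the absolute values of the coefficients sum to at most
$$\prod_{i=0}^L(1+2^i\sqrt d)^h\le2^{2L(L+1)h}\le2^{4L^2h}=\lambda^{-\ell/2}.$$
This also bounds $|p_B|$, which gives the density bound. ∎

## Appendix B. Proof of Theorem 1

For a distribution $\alpha$, write $\deg_\alpha(x)=\alpha(N(x))$. For sets $A,C$, write $E(A,C)=P^2(H\cap(A\times C))$. We begin with a form of dependent random choice.

**Lemma 6** *Suppose that $\alpha$ has density at most $M$ with respect to $P$, and that $\int_C\deg_\alpha dP\ge\nu>0$. Let $n\ge1$ and $t>0$. With probability at least $\frac14(\nu/M)^n$, a tuple $\mathbf x$ of $n$ independent points from $P$ satisfies*
$$P(N(\mathbf x)\cap C)\ge\nu^n/2,\qquad P(N(\mathbf x)\cap\{\deg_\alpha<t\})\le4(t/\nu)^n .$$

**Proof** First draw the tuple from $\alpha^{\otimes n}$. A point $x$ lies in $N(\mathbf x)$ with probability $\deg_\alpha(x)^n$. By Jensen's inequality, the first quantity has mean at least $\nu^n$. It lies in $[0,1]$, so it is at least $\nu^n/2$ with probability at least $\nu^n/2$.

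The second quantity has mean at most $t^n$, so it exceeds its bound with probability at most $\nu^n/4$. Both bounds therefore hold with probability at least $\nu^n/4$. Passing to $P^{\otimes n}$ loses a factor of at most $M^n$. ∎

**Proof of Theorem 1** Condition on the sample and any randomness used to compute the maps. Then $z_B$ is a fixed function of $B$. When $B$ is heavy and its map is good, fix $s_B$ and $\alpha_B$ by a deterministic rule.

We reveal the batches one at a time. If the construction meets a heavy member of $\mathcal B$ whose map is not good, we abandon it. Unconditionally, this happens with probability at most $\delta_0$.

Say that a set $U$ is *attached* to a heavy set $B$ if
$$P(U\cap\{\deg_{\alpha_B}<\lambda^{20}\})\le\lambda^{7\ell}/2 .$$
If $B'\subseteq U$ is heavy, the density bound in Lemma 3 shows that $\alpha_{B'}$ gives this exceptional set mass at most $1/2$. Hence
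$$U\text{ attached to }B,\quad B'\subseteq U\text{ heavy}\quad\Longrightarrow\quad B\text{ and }B'\text{ are linked}. \tag{3}$$

**Step 1: an extension claim.** Let $\nu\in\{\mu,\lambda\}$. Let $A$ be $\mathcal X$ or a basic set already revealed, and let $C$ be any set determined by the revealed batches. Suppose that $E(A,C)\ge\nu$. We claim that, except with probability $2\lambda\delta_0$, the next two batches supply:

- a heavy $B\in\mathcal B$ with $B\subseteq A$;
- a basic set $U$, attached to $B$, with $P(U\cap C)\ge\nu^{6\ell}$.

Since $P(C)\ge\nu$, the distribution $\alpha=P(\cdot\mid C)$ has density at most $1/\nu$. Also, $\int_A\deg_\alpha dP\ge\nu$. Apply Lemma 6 with target $A$, threshold $t=\nu^3$, and $n$ defined by $\nu^n=\lambda^{2\ell}$. Thus $n=26\ell^2$ if $\nu=\mu$, and $n=2\ell$ if $\nu=\lambda$. Each tuple succeeds with probability at least $\lambda^{4\ell}/4$.

Take the first successful tuple $\mathbf y$ in the first batch, and put $B=A\cap N(\mathbf y)$. Then
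$$P(B)\ge\lambda^{2\ell}/2,\qquad P(B\cap\{\deg_\alpha<\nu^3\})\le4\lambda^{4\ell}.$$
The set $B$ is heavy, and $\alpha_B$ has density at most $2\lambda^{-3\ell}$. It follows that $\alpha_B(\deg_\alpha<\nu^3)\le8\lambda^\ell\le1/2$. Every point with $\deg_\alpha(x)\ge\nu^3$ has $P(N(x)\cap C)\ge\nu^4$. Therefore
$$\int_C\deg_{\alpha_B}dP=\int P(N(x)\cap C)\,d\alpha_B(x)\ge\nu^4/2\ge\nu^5 .$$

Apply Lemma 6 again, now with distribution $\alpha_B$, target $C$, lower bound $\nu^5$, length $n=\ell$, and threshold $t=\lambda^{20}$. Each tuple succeeds with probability at least $\frac14\lambda^{5\ell+7\ell^2}$. For the first successful tuple $\mathbf x$ in the second batch, the set $U=N(\mathbf x)$ satisfies
$$P(U\cap C)\ge\nu^{5\ell}/2\ge\nu^{6\ell},\qquad P(U\cap\{\deg_{\alpha_B}<\lambda^{20}\})\le4\lambda^{15\ell}\le\lambda^{7\ell}/2 .$$
Both success probabilities exceed $\lambda^{8\ell^2}$. Each batch thus lacks a successful tuple with probability at most $\lambda\delta_0$, which proves the claim.

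**Step 2: covering the graph.** Start with $R=\mathcal X$. While $E(\mathcal X,R)\ge\mu$, apply the claim with $A=\mathcal X$, $C=R$, and $\nu=\mu$. Call the resulting sets $B_i,U_i$, and remove $U_i$ from $R$. Each application removes mass at least $\mu^{6\ell}$, so the process stops after $m\le\mu^{-6\ell}$ steps. The edges touching the final $R$ have mass less than $2\mu$.

Color each point outside $R$ by $s_{B_i}$, where $U_i$ is the first set containing it. Color $R$ arbitrarily. Since $H$ is far from bipartite, the monochromatic edges avoiding $R$ have mass greater than $2\mu$. Hence there are $i,j$, possibly equal, with
$$s_{B_i}=s_{B_j},\qquad E(U_i,U_j)\ge2\mu/m^2\ge\lambda .$$

**Step 3: a path of three links.** Apply the claim with $A=U_i$, $C=U_j$, and $\nu=\lambda$. We obtain a heavy $B\subseteq U_i$ and a basic $U$ attached to $B$. The set $B'=U\cap U_j$ belongs to $\mathcal B$ and is heavy.

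By Eq. (3), consecutive sets in the sequence
$$B_i,\quad B,\quad B',\quad B_j$$
are linked, because $B\subseteq U_i$, $B'\subseteq U$, and $B'\subseteq U_j$. The first and last signs agree, so two consecutive signs agree.

The construction uses at most $2(m+1)\le1/\lambda$ batches. The probability that any of them fails is at most $\delta_0$. Adding the failure probability of the maps completes the proof. ∎

## Appendix C. Proofs of Lemmas 4 and 5

**Proof of Lemma 4** Validation gives the first claim. For the second, suppose that some classifier has monochromatic edge mass at most $4\mu$. We show that each attempt produces an $f$ with $P^2(H\cap S_f)\le\epsilon/4$ with probability at least $7/10$.

The sampled graph, whose vertices are the sample indices, fails to be bipartite with probability at most $4\mu\binom{t_0+2m_0}{2}\le1/10$.

Let $X_0$ be the set of points adjacent to no anchor. The expected mass of edges touching $X_0$ is at most
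$$2\int\deg_P(1-\deg_P)^{t_0}\,dP\le1/t_0.$$
This mass exceeds $\epsilon/8$ with probability at most $1/10$.

Given the anchors, there are at most $2^{t_0}$ possible rules $f$. Call a rule bad if its monochromatic edges avoiding $X_0$ have mass above $\epsilon/8$. Except with probability $2^{t_0}e^{-\epsilon m_0/8}\le1/10$, every bad rule has such an edge among the $m_0$ sampled pairs.

A proper coloring of the sample agrees with its own rule on all non-anchor sample points outside $X_0$. Its rule is therefore not bad, and has total monochromatic edge mass at most $\epsilon/4$. This rule passes validation. Repetition gives the stated confidence. ∎

**Proof of Lemma 5** Take $B,B'$ from Theorem 1. Let $y$ be the coefficient vector of $p_B(x)p_{B'}(x')$, scaled to unit length. Before scaling, its norm is at most $\lambda^{-\ell}$. Hence
$$\psi_y(x,x')=K\,1_H(x,x')\,p_B(x)^2p_{B'}(x')^2$$
for some $K\ge\lambda^{3\ell}$. By Lemma 3 and the definition of a link,
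$$\int\psi_y\,dP^2\ge\lambda^{3\ell}\cdot\lambda^{12\ell}\cdot\lambda^{20}/2\ge\lambda^{16\ell}.$$

The signs agree, so $(\alpha_B\otimes\alpha_{B'})(D)\le8\lambda^{21}$. At most a $16\lambda$ fraction of the integral therefore comes from $D$. Since $\psi_y\ge0$, contamination can only increase the numerator of its score. Thus
$$\Lambda(\psi_y)\ge\frac{c(1-16\lambda)}{1+\lambda}\ge c(1-17\lambda).$$

Changing each of the two integrals in a score by at most $\xi$, within $[0,1]$, changes the score by at most $2\xi/\sigma^2=\lambda$. We estimate the integrals of $1_H\Phi\Phi^\top$ under $\tilde P_{\rm s}$ and $P^2$ to within $\xi$ in operator norm. On a new sample, we estimate both masses of every level set to within $\xi$. By Hoeffding's inequality, $\operatorname{poly}(\lambda^{-\ell},\log(|\mathcal B|/\delta_0))$ observations make all these estimates accurate with probability at least $1-\delta_0$.

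Since $c\ge1$, the computed vector satisfies $\Lambda(\psi_{\hat y})\ge c(1-20\lambda)$. Symmetrizing preserves the score. The average $\xi\sum_i1_{T_i}$ is uniformly within $\xi$ of the symmetrized function, so
$$c(1-21\lambda)\le\frac{\sum_i\tilde P_{\rm s}(T_i)}{\sum_i(P^2(T_i)+\sigma)}\le\max_i\Lambda(T_i).$$
The final selection loses at most $2\lambda$. Every candidate is a symmetric subset of $H$. ∎

## Appendix D. Proof of Theorem 2

**Correctness.** Each round uses fresh data, so Lemmas 4 and 5 apply conditionally on the past. Their conclusions hold in all rounds except with probability $4\delta_0\cdot3/\sigma=\delta$.

On this event, deletion occurs only when $H$ is far from bipartite. Each deleted set then satisfies
$$\tilde P_{\rm s}(T)\ge c(1-23\lambda)(P^2(T)+\sigma).$$
In particular, $\tilde P_{\rm s}(T)\ge\sigma/2$ and $\Delta(T)\le23\lambda P^2(T)$. The deleted sets are disjoint, so there are at most $2/\sigma$ of them, and the algorithm returns a classifier. Their total deficit is at most $23\lambda\le\epsilon/2$. With Lemma 4, this gives an $\epsilon$-solution.

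**Running time.** We must check that the successive graphs can be evaluated efficiently. Let $F_t(x)=(m_B(x),m_{B'}(x))$ be the features selected in round $t$. Membership of $(x,x')$ in the graph at the start of round $t$ is determined by $F_1,\dots,F_{t-1}$ at the two points.

Computing $F_t(x)$ requires the adjacency of $x$ to $O(\ell^2)$ stored points, whose earlier features we also store. The features of a new point can thus be computed in order, in time polynomial in $t$, $\lambda^{-\ell}$, and the size of the stored maps. Each map acts on the original input, so bit lengths do not compound.

The number of rounds, the size of $\mathcal B$, and all sample sizes are at most $\lambda^{-O(\ell^2)}\operatorname{polylog}(1/\delta)$. Finally,
$$\lambda^{-O(\ell^2)}=\mu^{-O(\ell^3)}=(1/\epsilon)^{O(\log^6d)}.$$

**Part (a).** Put $\eta'=\eta+\epsilon/\pi_{\rm d}$. A dissimilar pair lies in $S_{\hat f}$ precisely when exactly one of its members is misclassified. Lemma 1 therefore gives $e_+(1-e_-)+e_-(1-e_+)\le\eta'$, or equivalently
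$$(1-2e_+)(1-2e_-)\ge1-2\eta'>0 .$$
Choose the sign of $\hat f$ so that both factors are positive. Each is at most $1$, so each is at least $1-2\eta'$.

**Part (b).** Choose the sign so that $e_++e_-\le1$. Fix a misclassified positive point $x$. Under the negative class-conditional distribution, the integral of $1-a(x,\cdot)$ over correctly classified points is at least $1-\eta_0-e_-$. The same argument applies with the classes exchanged. By Lemma 1,
$$\frac{\epsilon}{\pi_{\rm d}}\ge\frac{\Delta(S_{\hat f})}{\pi_{\rm d}}\ge(1-\eta_0)(e_++e_-)-2e_+e_-\ge\Big(\frac12-\eta_0\Big)(e_++e_-).$$
The last step uses $2e_+e_-\le(e_++e_-)^2/2\le(e_++e_-)/2$. ∎

## Appendix E. Proof of Theorem 4

The parameters in this appendix are
$$\begin{gathered}\omega=\frac1{64d^2},\qquad\theta=\frac\omega d,\qquad m=\frac{\omega\epsilon}{16},\\ \zeta_0=\beta(m^2/4)^\kappa,\qquad\zeta_1=\zeta_0/16,\qquad\zeta_2=\beta(m^2\zeta_1)^\kappa,\qquad\zeta_3=m^2\zeta_2/2 .\end{gathered}$$
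For fixed $\kappa$, all are inverse polynomial. We make polynomially many estimates, each of inverse-polynomial accuracy and on fresh data. By Hoeffding's inequality and Lemma 2, polynomial sample sizes make all estimates accurate and all maps good with probability at least $1-\delta/2$.

Let $\iota(A)$ be the fraction of $A$ in its minority class. Define
$$r(A,A')=\frac{\Delta(A\times A')}{P(A)P(A')},\qquad \Gamma(A,A')=\frac{\tilde P_{\rm s}(A\times A')}{P(A)P(A')}=c\,(1-r(A,A')).$$
For sets of mass at least $m$, Eq. (1) and Assumption 3 give
$$\begin{aligned}&r(A,A)\ge\beta(m^2\iota(A))^\kappa,\\&0\le r(A,A')\le\iota(A)+\iota(A')&&\text{if the majority classes agree},\\&r(A,A')\ge\zeta_0&&\text{otherwise}.\end{aligned}\tag{4}$$
Given $R$ with $P(R)\ge\epsilon/4$, Steps 1–3 find $A\subseteq R$ with $P(A)\ge m$ and $\iota(A)\le\zeta_1$.

**Step 1: a convex program.** Compute a good map $z=z_R$ with subspace $V$. For positive semidefinite $W$ on $V$ with trace one, put
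$$K_W(x,x')=z(x)^\top Wz(x'),\qquad J(W)=\int\max\{K_W,0\}\,d\Delta .$$
The measure $\Delta$ is nonnegative and supported on $D$. Thus $J$ is convex and $J(vv^\top)=0$.

A subgradient is the integral under $P^2-\tilde P_{\rm s}/c$ of the symmetric part of $1_{\{K_W>0\}}z(x)z(x')^\top$. Try every value of $1/c$ on a grid of spacing $\tau$ in $[1/2,1]$. For the nearest value, sampling estimates each subgradient to within $2\tau$ in Frobenius norm.

The estimates have norm at most $2$, and the feasible set has diameter at most $\sqrt2$. The average $W$ of $n$ projected subgradient iterates, with step size $1/\sqrt{2n}$, therefore satisfies $J(W)\le3/\sqrt n+3\tau$. Polynomial choices of $n$, $1/\tau$, and the numerical precision give $J(W)\le\theta\beta\zeta_3^\kappa$.

Put $T=\{K_W\ge\theta\}\subseteq R\times R$. Then $\Delta(T)\le\beta\zeta_3^\kappa$, and Assumption 3 gives $P^2(T\cap D)\le\zeta_3$.

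**Step 2: a large, nearly pure slice.** For independent $x,x'\sim P(\cdot\mid R)$, let $\Sigma=\mathbb E[zz^\top\mid R]$. We have
$$\mathbb EK_W\ge0,\qquad|K_W|\le\|W\|_F,\qquad\mathbb EK_W^2=\operatorname{tr}(W\Sigma W\Sigma)\ge\frac{\|W\|_F^2}{16d^2}.$$
Hence $\mathbb E\max\{K_W,0\}\ge\frac12\mathbb E|K_W|\ge2\omega\|W\|_F$. It follows that $K_W\ge\omega\|W\|_F\ge\theta$ with probability at least $\omega$.

Draw $x_0\sim P(\cdot\mid R)$, and let $A=\{x:(x_0,x)\in T\}$. With probability at least $\omega/2$, we have $P(A)\ge\omega P(R)/2\ge2m$. The mass of $A$ outside the class of $x_0$ has mean at most $4\zeta_3/\epsilon$. It exceeds $m\zeta_2/2$ with probability at most $\omega/4$.

Thus, with probability at least $\omega/4$, the slice has $P(A)\ge2m$ and $\iota(A)\le\zeta_2/4$. Drawing $O(\omega^{-1}\log(1/(m\delta)))$ slices for each grid value produces such a candidate except with probability $m\delta/2$.

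**Step 3: selection.** Estimate the candidates' masses to within $m/2$, and retain those whose estimate is at least $3m/2$. Choose the retained set with the largest estimate of $\Gamma(A,A)$, computed to within $\zeta_2/4$.

The candidate from Step 2 is retained and has $r(A,A)\le\zeta_2/2$. Since $c\ge1$, the chosen set has $r(A,A)\le\zeta_2$. Its mass is at least $m$, so Eq. (4) gives $\iota(A)\le\zeta_1$.

**Step 4: covering and labeling.** Start from $R=\mathcal X$. Remove such a set as long as an estimate of $P(R)$, accurate to $\epsilon/8$, exceeds $3\epsilon/8$. This yields at most $1/m$ disjoint sets $A_1,A_2,\dots$ and leaves mass at most $\epsilon/2$.

By Eq. (4), the difference $\Gamma(A_1,A_1)-\Gamma(A_1,A_j)$ is at most $\zeta_0/4$ if the majority classes of $A_1$ and $A_j$ agree. Otherwise, it is at least $7\zeta_0/8$. Estimating it to within $\zeta_0/8$ therefore assigns every $A_j$ its majority class, up to one global sign. Label the remainder arbitrarily. The error is at most $\epsilon/2+\zeta_1\le\epsilon$. ∎

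## References

P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63(6), 2017.

M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

H. Bao, G. Niu, and M. Sugiyama. Classification from pairwise similarity and unlabeled data. In *ICML*, 2018.

H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. In *AISTATS*, 2022.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2):191–202, 1995.

G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *Journal of Machine Learning Research*, 11:2973–3009, 2010.

A. Blum. Rank-r decision trees are a subclass of r-decision lists. *Information Processing Letters*, 42(4):183–185, 1992.

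A. Blum and Y. Mansour. Efficient co-training of linear separators under weak dependence. In *COLT*, 2017.

S. Dan, H. Bao, and M. Sugiyama. Learning from noisy similar and dissimilar data. In *ECML PKDD*, 2021.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *NeurIPS*, 2021. arXiv:2107.05582.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

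J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38:68–99, 2011.

O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4):653–750, 1998.

P. J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.

M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4):807–837, 1993.

R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In *COLT*, 2022.

D. J. Newman. Rational approximation to |x|. *Michigan Mathematical Journal*, 11(1):11–14, 1964.

R. Saket. Learnability of linear thresholds from label proportions. In *NeurIPS*, 2021.

S. Wu, T. Liu, B. Han, J. Yu, G. Niu, and M. Sugiyama. Learning from noisy pairwise similarity and unlabeled data. *Journal of Machine Learning Research*, 23:1–34, 2022.
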